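# The Threshold for Purely Relative Sensitivity and its Application to Private Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping gives any average a small L2 sensitivity. We ask what can be enforced for the *relative* L2 sensitivity of Hendrikx, Mangold and Bellet, which requires $\|F(x)-F(y)\|^2\le\eta^2\|F(x)\|^2+R^2$ on neighboring datasets. We find a sharp threshold $\eta_d\sim\sqrt{8/d}$ that depends only on the output dimension. No query that even roughly follows the mean can have $R=0$ and $\eta<\eta_d$, however many records there are. At $\eta=\eta_d$, in contrast, every continuous statistic is a uniform limit of queries with $R=0$. Existing guarantees for the Relative Gaussian Mechanism need $\eta$ well below this threshold. In that regime we determine the least $R$ for the mean up to a factor $1+o(1)$, and attain it with a hyperbolic-sine shrinkage. Finally, we enforce relative sensitivity for the gradients of an arbitrary loss, without any private test.

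## 1 INTRODUCTION

Differentially private mechanisms usually calibrate their noise to the largest effect that one record can have on a query (Dwork et al., 2006). This approach is practical because such a bound can be imposed. After clipping, an average of $n$ vectors has sensitivity $O(1/n)$ on all datasets, and it is unchanged on well-behaved ones. Hendrikx et al. (2024) proposed letting the bound grow with the answer.

**Definition 1** (Relative sensitivity). A query $F$ with values in $\mathbb R^d$ has *$(\eta,R)$-relative sensitivity* if, for all neighbors $x\sim y$,
$$\|F(x)-F(y)\|^2\le \eta^2\|F(x)\|^2+R^2 .$$

Their Relative Gaussian Mechanism (RGM) outputs $F(x)+\mathcal N(0,(\gamma\|F(x)\|^2+\sigma^2)I_d)$. For $\sigma^2\ge\gamma R^2/\eta^2$ and $1<\alpha<(1+\eta)^2/(2\eta+\eta^2)$, their Theorem 1 gives $(\alpha,\varepsilon)$-Rényi differential privacy (RDP; Mironov, 2017) with
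$$\varepsilon=\frac{\alpha\eta^2}{2\gamma}\cdot\frac{1+\gamma d(2+\eta)^2(1+\eta)^2}{1-\eta(\alpha-1)(2+\eta)}\ \ge\ 2\alpha\eta^2d. \tag{1}$$
The absolute term $R$ sets the baseline noise $\sigma$, and with it the error at which gradient descent stalls. The ideal case is $R=0$, as in their motivating example of salaries.

Suppose that an agency wants to publish the mean $m(x)$ of $n$ vectors from the unit ball, with noise proportional to the answer. The exact mean gains nothing from Definition 1, since datasets with mean zero force $R\ge 2/n$. Among datasets with $\|m(x)\|\ge\kappa$, however, the definition holds with $\eta=2/(\kappa n)$ and $R=0$. The agency is willing to change the query in any way on the other datasets. **Which pairs $(\eta,R)$ can it then enforce on all datasets?**

One might expect $R=0$ with $\eta$ of order $1/n$. In fact, when $R=0$, the best $\eta$ stops decreasing with $n$ at exactly
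$$\eta_d=\sqrt{\frac{2(d+1)}{\lfloor (d+1)^2/4\rfloor}} . \tag{2}$$
Thus $\eta_1=2$, $\eta_2=\sqrt3$, $\eta_3=\sqrt2$, and $\eta_d^2\ge 8/(d+1)$, with equality for odd $d$.

We make four contributions. **(i)** We prove that $R=0$ requires $\eta\ge\eta_d$ for every $n$, under a very weak accuracy requirement. **(ii)** We show that $(\eta_d,0)$ can be enforced on every continuous statistic with vanishing error. **(iii)** Below the threshold, we give the asymptotically exact trade-off between $\eta$ and $R$ for the mean. **(iv)** We give a scale-free clipping that enforces relative sensitivity for general gradients.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the threshold and the trade-off, and Section 5 treats gradients. The proofs are in the appendix.

## 2 RELATED WORK

**Relative and smooth sensitivity.** Relative sensitivity is a structured form of smooth sensitivity (Nissim et al., 2007; Bun et al., 2018; Bun and Steinke, 2019). Hendrikx et al. (2024) enforce it for quadratic objectives by clipping features and running Propose-Test-Release (Dwork and Lei, 2009). That procedure may abort, and it yields approximate differential privacy. Fitzsimons (2026) studies counts with relative error and shows that a zero count needs an absolute tolerance. We know of no earlier lower bound on the parameters that can be enforced when the query itself may be changed.

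**Lipschitz extensions.** Changing a query outside a set of good datasets is the Lipschitz extension method of Blocki et al. (2013) and Kasiviswanathan et al. (2013). Raskhodnikova and Smith (2016) study vector-valued extensions. Iverson et al. (2026) give lower bounds on the sensitivity of accurate estimators on random samples. These works concern absolute sensitivity, for which clipping already handles the mean.

**Topological obstructions.** For $d,n\ge2$, no continuous symmetric map $(S^{d-1})^n\to S^{d-1}$ sends every $(u,\dots,u)$ to $u$ (Eckmann, 1954; Chichilnisky, 1980). A sensitivity bound does not imply continuity, so this theorem does not apply to our question.

Klee (1961), Dubins and Schwarz (1981), and Adams and Frick (2025) treat maps with small jumps. The optimal constant of Adams and Frick is $\sqrt{2(d+1)/d}$, which equals $\eta_d$ for $d\le2$ but always exceeds $\sqrt2$. We follow their pattern of interpolating and then applying Brouwer's theorem. Since we control only single-record changes, we use the inequality of Enflo (1969) where they use Jung's theorem. Random rounding of a fixed point also appears in Lipschitz games (Azrieli and Shmaya, 2013).

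## 3 PURELY RELATIVE SENSITIVITY

A dataset $x$ is a multiset of $n$ records from a compact metric space $Z$, and $x\sim y$ means that one record is replaced. We write $P_x$ for the empirical distribution. A *statistic* is a weakly continuous map $\Phi$ from distributions on $Z$ to $\mathbb R^d$.

**Definition 2** (Threshold). The threshold $\eta^\star(\Phi)$ is the infimum of those $\eta$ for which there are queries $F_n$, on datasets of size $n$, with $(\eta,0)$-relative sensitivity and $\sup_x\|F_n(x)-\Phi(P_x)\|\to0$.

If a query with $R=0$ vanishes at one dataset, it vanishes at all its neighbors, and hence everywhere. The issue is therefore whether the zeros of $\Phi$ can be avoided. Write $\mathbf 1_z$ for the point mass at $z$.

**Definition 3** (Regular zero). A finitely supported distribution $P$ is a *regular zero* of $\Phi$ if it has distinct atoms $z_0,\dots,z_d$ such that, for some invertible matrix $A$ and as $v\to0$,
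$$\Phi\Big(P+\sum_{j=1}^d v_j(\mathbf 1_{z_j}-\mathbf 1_{z_0})\Big)=Av+o(\|v\|).$$

**Examples.** A sum of an odd number of signs moves by at most $2$ and has modulus at least $1$, so it has $(2,0)$-relative sensitivity. A sum of $n$ complex cube roots of unity, with $3\nmid n$, moves by at most $\sqrt3$ and also has modulus at least $1$. In both cases the possible answers form a lattice with the origin in a hole. We will build this structure into an arbitrary statistic.

**Links to clipping.** Clipping is continuous in the records. For $d,n\ge2$, the theorem of Eckmann and Chichilnisky shows that a continuous query which returns $u$ on $(u,\dots,u)$ for every unit vector $u$ must vanish somewhere. Such a query cannot have $R=0$ for any $\eta$. Our construction for the mean is therefore necessarily discontinuous.

## 4 THE THRESHOLD

### 4.1 Lower bound and matching construction

Let $Z$ be the unit ball of $\mathbb R^d$. We say that $F$ *respects consensus* if there is $\delta>0$ such that $\langle F(x),u\rangle>0$ whenever $u$ is a unit vector and all records of $x$ are unit vectors within distance $\delta$ of $u$. Nothing is required on other datasets.

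**Theorem 1** (Lower bound). *Let $n,d\ge1$. If $F$ respects consensus, then some neighbors $x\sim y$ satisfy*
$$\|F(x)-F(y)\|\ge\eta_d\|F(x)\|. \tag{3}$$
*In particular, $F$ does not have $(\eta,0)$-relative sensitivity for any $\eta<\eta_d$.*

The proof is in Appendix A.2. The constant is attained, and for a much larger class than means.

**Theorem 2** (Sharp threshold). *Let $\Phi$ be a statistic.*

*(a) For every $\kappa>0$ and all large $n$, some query $F$ with $(\eta_d,0)$-relative sensitivity satisfies $\|F(x)-\Phi(P_x)\|\le\kappa$ for all $x$, and $F(x)=\Phi(P_x)$ whenever $\|\Phi(P_x)\|\ge\kappa$.*

*(b) If $\Phi$ has a regular zero, then $\eta^\star(\Phi)=\eta_d$.*

Part (a) is proved in Appendix B.1 and part (b) in Appendix A.3.

**The construction.** Rounding $\Phi$ to a grid that misses the origin does not work, because one record can trigger all $d$ roundings at once. Instead, we deal the records into $d$ nearly identical hands, and let hand $j$ compute only coordinate $j$. This is a deterministic relative of sample-and-aggregate (Nissim et al., 2007).

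A replacement then lowers at most one coordinate and raises at most one. In a suitable basis, these moves are the shortest vectors of the root lattice $A_d$. We put the origin in a deepest hole. The number $\eta_d$ is the minimal distance of $A_d$ divided by its covering radius (Conway and Sloane, 1999, Chapter 4).

**Number of records.** For a Lipschitz statistic on a universe of $M$ records, the construction has error $O(d^2M/n)$. For the mean on the whole unit ball, we pass through a net and need $n\ge(2d/\kappa)^{O(d)}$. We do not know whether this exponential size is necessary. Theorems 1, 3 and 4 do not need it.

### 4.2 Consequences for RGM

Since $d\eta_d^2\ge4$, the bound (1) is at least $8\alpha$ whenever $\eta\ge\eta_d$. So for a query that respects consensus, (1) certifies $\varepsilon<8\alpha$ only if $R>0$. The next result shows that $\sigma=0$ is costly under any privacy analysis.

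**Corollary 1.** *Suppose that $F$ respects consensus and that RGM with $\sigma=0$ is $(\alpha,\varepsilon)$-RDP on $F$. Then its ratio of noise power to signal power satisfies, for every $n$,*
$$\gamma d\ \ge\ \frac{\alpha d\eta_d^2}{2\varepsilon}\ \ge\ \frac{2\alpha}{\varepsilon}.$$

### 4.3 The trade-off below the threshold

Let $Z$ again be the unit ball, and let $0<\kappa<1$. Let $R^\star(\eta)$ be the infimum of those $R$ for which some query with $(\eta,R)$-relative sensitivity equals $m(x)$ whenever $\|m(x)\|\ge\kappa$. Put $\lambda=\log(1+\eta)$, and define $\Psi(v)=v$ for $\|v\|\ge\kappa$, $\Psi(0)=0$, and
$$\Psi(v)=\kappa\,\frac{\sinh(\lambda n\|v\|/2)}{\sinh(\lambda n\kappa/2)}\,\frac{v}{\|v\|}\qquad\text{for }0<\|v\|<\kappa .$$

**Theorem 3** (Optimal absolute term). *For all $n,d\ge1$ and $0<\eta<\eta_d$,*
$$\frac{\kappa\sinh\lambda}{\sinh\!\big(\lambda\kappa n/2+\lambda+\operatorname{artanh}(\eta/\eta_d)\big)}\ \le\ R^\star(\eta)\ \le\ \frac{\kappa\eta}{\sinh(\lambda\kappa n/2)} .$$
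*The upper bound is achieved by $F=\Psi\circ m$.*

The two bounds are proved in Appendices A.4 and B.2.

**Tightness.** With $a=\lambda+\operatorname{artanh}(\eta/\eta_d)$, the ratio of the bounds is
$$\frac{\eta}{\sinh\lambda}\big(\cosh a+\sinh a\,\coth(\lambda\kappa n/2)\big).$$
Since $\coth t\le1+1/t$, this is $1+O(\eta\sqrt d+\sqrt d/(\kappa n))$ for $\eta\le\eta_d/2$. Hence $\Psi$ is optimal, including the leading constant, when $\kappa n\gg\sqrt d$ and $\eta^2d\ll1$. The second condition is the one that (1) requires.

For fixed $d$, $\kappa$ and $\eta$, the transition is abrupt. As $n\to\infty$, we have $R^\star(\eta)=\Theta((1+\eta)^{-\kappa n/2})$ if $\eta<\eta_d$, whereas $R^\star(\eta)$ is eventually zero if $\eta\ge\eta_d$.

**Scope.** The lower bounds use that the output lies in $\mathbb R^d$. The padded query $(m,(\kappa-\|m\|)_+)\in\mathbb R^{d+1}$ has $(4/(\kappa n),0)$-relative sensitivity. Its norm is at least $\kappa/\sqrt2$, so the padding brings back a baseline noise. This example shows that the obstruction is topological and cannot be derived from distances alone.

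Using the order of the records helps little. Theorems 1 and 3 remain true for queries on ordered tuples, with $2/\sqrt d$ in place of $\eta_d$ (Appendix A.5).

## 5 THE SPECIAL CASE OF GRADIENTS

### 5.1 The threshold of an average

At a fixed parameter $\theta$, the gradient of an empirical risk is an average. For averages, Theorem 2 gives a complete classification.

**Corollary 2.** *Let $\Phi(P)=\int g\,dP$ with $g:Z\to\mathbb R^d$ continuous. Then $\eta^\star(\Phi)=\eta_d$ if the origin is interior to the convex hull of $g(Z)$, and $\eta^\star(\Phi)=0$ otherwise.*

Nonnegative quantities such as salaries fall in the second case. Least squares falls in the first case at every $\theta$. Indeed, let $g(X,y)=X(X^\top\theta-y)$ with $\|X\|\le1$ and $|y|\le1$. For every unit vector $u$, we have $\langle g(su,-1),u\rangle=s(1+s\langle u,\theta\rangle)>0$ for small $s>0$.

### 5.2 Enforcing relative sensitivity for any loss

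The shrinkage $\Psi$ works at one known scale, while gradients change scale during training. Let the records now be per-example gradients $x_i=\nabla f_i(\theta)$ with $\|x_i\|\le B$. The bound $B$ may be very loose. We want to return the exact mean whenever
$$\kappa^2(\|x_i\|^2+b^2)\le\|m(x)\|^2+b^2\quad\text{for all }i, \tag{4}$$
where $\kappa\in(0,1]$ and $b\ge0$ are chosen in advance. For $b=0$, this is the strong growth condition of Schmidt and Le Roux (2013).

**Theorem 4** (Scale-free clipping). *Let $384/(\kappa n)\le\eta\le1$. There is a query, computable with $O(nd+n\log n)$ operations, that equals $m(x)$ whenever (4) holds and has $(\eta,R)$-relative sensitivity on all datasets, with*
$$R=2\eta\big(b+Be^{-\eta\kappa n/384}\big).$$
*Conversely, every query with $(\eta,R)$-relative sensitivity that is exact under (4) has $R\ge\eta\kappa Be^{-\eta(\kappa n+1)}$.*

The proof is in Appendix B.3, and its constants are not optimized. The query keeps the scales at which the dataset nearly satisfies (4), and damps the answer exponentially in the size of the violation. This combines the damping of smooth sensitivity with stable weights, in the spirit of Tsfadia et al. (2022).

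**Use in gradient descent.** By (1), each noisy gradient is then RDP on every dataset and for every loss, with no test and no abort. Assumptions on the loss matter only for accuracy. For example, suppose that each $f_i$ is $L$-smooth, that their average $f$ is $\mu$-strongly convex with minimizer $\theta_\star$, and that $\|\nabla f_i(\theta_\star)\|\le\zeta$. Then $\|\nabla f_i(\theta)\|\le (L/\mu)\|\nabla f(\theta)\|+\zeta$. So (4) holds at every $\theta$ with $\kappa=\mu/(\sqrt2L)$ and $b=2\kappa\zeta$.

For $b>0$, taking $\eta$ of order $\log(2+B/b)/(\kappa n)$ gives $R=O(\eta b)$, provided that this $\eta$ is at most $1$. By the converse, a logarithmic dependence on $B/b$ is unavoidable.

## 6 CONCLUSION

Purely relative sensitivity can be enforced on every continuous statistic at $\eta_d$, and on no statistic with a regular zero below $\eta_d$. Below the threshold, the mean needs an absolute term, but that term can be exponentially small in $\eta n$, even when the scale of the records is unknown. We leave open whether polynomially many records suffice to reach $\eta=O(1/\sqrt d)$ with $R=0$ on the unit ball. The exact threshold for order-dependent queries also remains open, within a factor $\sqrt2$.

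# Appendix

Appendix A proves the lower bounds and the corollaries. Appendix B gives the three constructions.

## A Proofs of the lower bounds

### A.1 A Brouwer theorem for datasets

Fix a finite set $Z_0\subseteq Z$, and identify datasets over $Z_0$ with their histograms. Let $\mathcal W$ be the set of $w\in\mathbb R_+^{Z_0}$ with total mass $n$ and at most $d+1$ non-integer entries. A *rounding* of $w$ is a dataset $h$ with $|h_z-w_z|<1$ for all $z$. Roundings exist, because the fractional parts of $w$ sum to an integer. Define a distribution on datasets by
$$\nu_w(h)\ \propto\ \prod_{z\in Z_0}(1-|h_z-w_z|)_+ .$$
Its support is the set of roundings of $w$, and it depends continuously on $w$.

**Lemma 1.** *Let $w\in\mathcal W$. Let $U$ map the roundings of $w$ to $\mathbb R^d$, with $\|U(x)-U(y)\|\le s$ for neighboring roundings. If $X,X'$ are independent with law $\nu_w$, then*
$$\mathbb E\|U(X)-U(X')\|^2\le 2s^2/\eta_d^2 .$$

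*Proof.* Enflo's inequality states that, for $f:\{\pm1\}^r\to\mathbb R^d$ and uniform $\omega$,
$$\mathbb E\|f(\omega)-f(-\omega)\|^2\le\sum_{i=1}^r\mathbb E\|f(\omega)-f(\omega^{(i)})\|^2, \tag{5}$$
where $\omega^{(i)}$ has its $i$-th sign flipped. In Walsh coefficients, the two sides are $4\sum_{|I|\text{ odd}}\|\hat f(I)\|^2$ and $4\sum_I|I|\,\|\hat f(I)\|^2$.

Let $J$ index the non-integer entries of $w$. Let $p_z$ be their fractional parts, and put $k=\sum_{z\in J}p_z$. A rounding corresponds to the $k$-subset $S\subseteq J$ that is rounded up. Its probability is proportional to $\prod_{z\in S}p_z/(1-p_z)$.

Let $S,S'$ correspond to $X,X'$. The probability of the pair $(S,S')$ depends only on $S\cap S'$ and $D=S\triangle S'$. Condition on these two sets, and write $|D|=2r$. Then $S\cap D$ is a uniform $r$-subset of $D$, and $S'\cap D$ is its complement.

We can generate such a subset by drawing a uniform perfect matching of $D$ and choosing one element of each pair uniformly. For a fixed matching, the choices form an $r$-dimensional cube. Its edges join neighboring roundings, and $S,S'$ are antipodal in it. By (5), the conditional expectation of $\|U(X)-U(X')\|^2$ is at most $rs^2$.

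Finally, let $\pi_z=\Pr(z\in S)$, so that $\sum_{z\in J}\pi_z=k$. By Cauchy–Schwarz and $|J|\le d+1$,
$$\mathbb E\,r=\sum_{z\in J}\pi_z(1-\pi_z)\le k-\frac{k^2}{d+1}\le\frac{\lfloor(d+1)^2/4\rfloor}{d+1}=\frac2{\eta_d^2}.\qquad\blacksquare$$

Let $Q=[-1,1]^d$.

**Lemma 2.** *Let $w:Q\to\mathcal W$ be continuous and let $A$ be invertible. Suppose that $\langle F(x),Av\rangle>0$ for every $v\in\partial Q$ and every rounding $x$ of $w(v)$. Then (3) holds for some $v\in Q$, some rounding $x$ of $w(v)$, and some $y\sim x$.*

*Proof.* If $F$ vanishes at a rounding of some $w(v)$, then (3) holds there. Otherwise put $U=F/\|F\|$ and $G(v)=A^\top\mathbb E_{\nu_{w(v)}}U$. The map $G$ is continuous, and $\langle G(v),v\rangle>0$ on $\partial Q$.

It follows that $G$ has a zero. If it had none, Brouwer's theorem would give a fixed point of $v\mapsto-G(v)/\|G(v)\|_\infty$. That point would lie on $\partial Q$ and satisfy $\langle G(v),v\rangle<0$.

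At a zero of $G$, the unit vector $U(X)$ has mean zero, so $\mathbb E\|U(X)-U(X')\|^2=2$. Lemma 1 gives neighboring roundings with $\|U(x)-U(y)\|\ge\eta_d$. Name them so that $\|F(x)\|\le\|F(y)\|$. Then (3) follows from
$$\|F(x)-F(y)\|^2=(\|F(x)\|-\|F(y)\|)^2+\|F(x)\|\,\|F(y)\|\,\|U(x)-U(y)\|^2 .\qquad\blacksquare$$

### A.2 Proofs of Theorem 1 and Corollary 1

We prove a more precise statement, which we need again in Appendix A.4.

**Lemma 3.** *Suppose that $F$ respects consensus with tolerance $\delta$. Then there are unit vectors $u,e$ and neighbors $x\sim y$ satisfying (3), such that every record of $x$ equals $e$ or lies within $\delta$ of $u$.*

*Proof.* Triangulate $\partial Q$ with simplices of diameter at most $\delta$. Fix a unit vector $e$. Let $Z_0$ consist of $e$ and the vectors $a/\|a\|$, where $a$ ranges over the vertices of the triangulation.

For $v\in\partial Q$, let $p(v)$ be the distribution that puts the barycentric coordinates of $v$ on the corresponding normalized vertices. It has at most $d$ atoms. They lie within $\delta$ of $u=v/\|v\|$, because normalization is $1$-Lipschitz on vectors of norm at least $1$. Define
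$$w(tv)=n\big(t\,p(v)+(1-t)\mathbf 1_e\big),\qquad v\in\partial Q,\quad t\in[0,1]. \tag{6}$$
This map is continuous on $Q$, and each of its values has at most $d+1$ nonzero entries. Roundings use only records in the support of $w$. So consensus gives the hypothesis of Lemma 2 with $A=I_d$, and the resulting $x$ has the stated form. ∎

*Proof of Theorem 1.* Lemma 3 gives (3). If $F$ had $(\eta,0)$-relative sensitivity with $\eta<\eta_d$, then (3) would force $F(x)=0$. Then $F$ would vanish everywhere, which contradicts consensus. ∎

*Proof of Corollary 1.* The query is not constant, so privacy requires $\gamma>0$. It is also nowhere zero. Otherwise some pair of neighbors would produce a point mass and a Gaussian, and their divergence would be infinite.

By (3), there are neighboring answers $a,a'$ with $\|a'\|\le\|a\|$ and $\|a-a'\|\ge\eta_d\|a'\|$. Put $s=\alpha\|a'\|^2+(1-\alpha)\|a\|^2$, so that $s\le\|a'\|^2$. The Rényi divergence of $\mathcal N(a,\gamma\|a\|^2I_d)$ from $\mathcal N(a',\gamma\|a'\|^2I_d)$ is infinite unless $s>0$. When $s>0$, it equals $\alpha\|a-a'\|^2/(2\gamma s)$ plus the nonnegative divergence between the centered Gaussians (Hendrikx et al., 2024, Lemma 2). Hence $\varepsilon\ge\alpha\eta_d^2/(2\gamma)$. ∎

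### A.3 Proofs of Theorem 2(b) and Corollary 2

*Proof of Theorem 2(b).* Part (a) gives $\eta^\star(\Phi)\le\eta_d$. For the reverse inequality, let $P$ and $A$ be as in Definition 3. Let $Z_0$ be the support of $P$, and write $T(v)=\sum_jv_j(\mathbf 1_{z_j}-\mathbf 1_{z_0})$. Choose $r>0$ so small that $P+rT(v)\ge P/2$ on $Q$ and
$$\|\Phi(P+rT(v))-rAv\|\le r\|Av\|/2\qquad\text{on }\partial Q .$$
Put $\kappa=r\min_{\partial Q}\|Av\|/4$.

Let $h$ be a dataset whose histogram is within $1$ of $nP$ in each entry, and set $w(v)=h+nrT(v)$. For large $n$, this takes values in $\mathcal W$. If $x$ is a rounding of $w(v)$, then $P_x$ is within $2/n$ of $P+rT(v)$ in each entry. By uniform continuity, the two values of $\Phi$ differ by less than $\kappa$ once $n$ is large.

Now let $F$ be uniformly within $\kappa$ of $\Phi$. For $v\in\partial Q$ and each rounding $x$ of $w(v)$, we get $\|F(x)-rAv\|<r\|Av\|$, and so $\langle F(x),Av\rangle>0$. Lemma 2 gives (3). As in Theorem 1, this rules out $(\eta,0)$ for $\eta<\eta_d$. ∎

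*Proof of Corollary 2.* Suppose that the origin is interior. Choose $z_0,\dots,z_d$ with affinely independent images under $g$, and let $P_0$ be uniform on them. For small $t>0$, the point $-t\Phi(P_0)$ lies in the convex hull, so it equals $\Phi(P_1)$ for some finitely supported $P_1$. Then $(tP_0+P_1)/(1+t)$ is a regular zero.

Otherwise, some unit vector $u$ satisfies $\langle g(z),u\rangle\ge0$ for all $z$. The query $\Phi(P_x)+u/\sqrt n$ has norm at least $1/\sqrt n$ and absolute sensitivity at most $\operatorname{diam}g(Z)/n$. So it has $(\eta,0)$-relative sensitivity with $\eta=\operatorname{diam}g(Z)/\sqrt n$, which tends to zero. ∎

### A.4 The lower bound in Theorem 3

Let $F$ be exact on $\{\|m\|\ge\kappa\}$ and have $(\eta,R)$-relative sensitivity. Put $\ell=\lfloor\kappa n/2\rfloor+1$, and choose $0<\delta<\min(1,2\ell/n)-\kappa$. Then $F$ respects consensus with tolerance $\delta$, so $R>0$ by Theorem 1. For the dataset $x$ from Lemma 3, combining (3) with Definition 1 gives
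$$\|F(x)\|\le R\big/\sqrt{\eta_d^2-\eta^2}. \tag{7}$$

The records of $x$ form two clusters, centered at $u$ and $e$. Let $u'$ be the center of a cluster with at least $n/2$ records. Replace records of the other cluster by $u'$, one at a time, until $\ell$ have been replaced or none remain. The final dataset has $\langle m,u'\rangle\ge\min(1,2\ell/n)-\delta>\kappa$. So $\|F\|\ge\kappa$ there.

Let $s_j$ be the value of $\eta\|F\|/R$ after $j$ replacements. Definition 1 gives $s_{j+1}\le s_j+\eta\sqrt{1+s_j^2}$. By (7), we have $s_0\le\sinh a_0$ with $a_0=\operatorname{artanh}(\eta/\eta_d)$.

Put $C=\eta/\sinh\lambda\ge1$. Since $1+\eta=e^\lambda$, we have $C+\eta(C-1)=C\cosh\lambda$. If $s_j\le C\sinh a$ with $a\ge0$, then $\sqrt{1+s_j^2}\le\cosh a+(C-1)\sinh a$. Therefore
$$s_{j+1}\le C\cosh\lambda\,\sinh a+C\sinh\lambda\,\cosh a=C\sinh(a+\lambda).$$
By induction, $\eta\kappa/R\le C\sinh(a_0+\ell\lambda)$. The claim follows from $\ell\le\kappa n/2+1$. ∎

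### A.5 Order-dependent queries

It suffices to prove Lemma 3 for queries on $Z^n$ with the constant $2/\sqrt d$. The rest of the proofs of Theorems 1 and 3 is unchanged.

Let $\Pi$ be the product of $n$ copies of the simplex of distributions on $Z_0$. Using (6), map $Q$ into $\Pi$ by $v\mapsto(w(v)/n,\dots,w(v)/n)$. This map is piecewise affine, hence semialgebraic.

Go through the faces of $\Pi$ of dimension greater than $d$, in decreasing order of dimension. In each face, choose a relative interior point outside the current image, which has dimension at most $d$. Project radially from that point onto the boundary of the face. The map stays continuous and semialgebraic, and the support of each factor can only shrink. At the end, every $v$ is sent to a product distribution whose factors have support sizes $k_i+1$ with $\sum_ik_i\le d$.

Two independent samples $X,X'$ from this distribution differ in $r$ positions, where $\mathbb E\,r\le\sum_ik_i/(k_i+1)\le d/2$. Given the unordered pairs $\{X_i,X_i'\}$, they are uniform antipodal vertices of an $r$-cube whose edges join neighbors. So (5) gives the bound $s^2d/2$ in place of Lemma 1. The proof of Lemma 2 then gives (3) with the constant $2/\sqrt d$. ∎

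## B Proofs for the constructions

### B.1 Proof of Theorem 2(a)

**The lattice.** Identify $\mathbb R^d$ isometrically with the hyperplane of $\mathbb R^{d+1}$ on which the coordinates sum to zero. Let $e_0,\dots,e_d$ be the standard basis, put $v_j=e_j-e_0$, and let $\Lambda=\sum_{j=1}^d\mathbb Zv_j$. Then $\|v_j-v_{j'}\|\le\sqrt2$ for $0\le j,j'\le d$.

Let $k=\lfloor(d+1)/2\rfloor$ and $o=\frac{k}{d+1}(1,\dots,1)-ke_0$. For $q\in\Lambda$, the integer vector $q'=q+ke_0$ has coordinate sum $k$, so $\|q'\|^2\ge k$. Hence
$$\|q-o\|^2=\|q'\|^2-\frac{k^2}{d+1}\ge k-\frac{k^2}{d+1}=\frac{2}{\eta_d^2}. \tag{8}$$

**A finite universe.** Suppose first that $|Z|=M$. Write $\Phi=\sum_{j=1}^d\phi_jv_j$, and suppose that each $\phi_j$ is bounded in absolute value by $L>0$ and is $L$-Lipschitz in total variation. For $w\in\mathbb R_+^Z$ of total mass $|w|$, define
$$G_j(w)=\frac{|w|}2+\frac{|w|}{4L}\,\phi_j\!\Big(\frac w{|w|}\Big),\qquad G_j(0)=0 .$$
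Adding mass $s$ to one entry moves $w/|w|$ by at most $s/(|w|+s)$ in total variation. So it changes $|w|\phi_j(w/|w|)$ by at most $2Ls$, and it increases $G_j$ by an amount in $[0,s]$. In particular, $G_j$ is $1$-Lipschitz for the $\ell_1$ norm.

For an integer histogram $h$ of any size, define hands $h^{(1)},\dots,h^{(d)}$ and a lattice point by
$$h^{(j)}_z=\Big\lfloor\frac{h_z+j-1}{d}\Big\rfloor,\qquad q(h)=\sum_{j=1}^d\big\lfloor G_j(h^{(j)})\big\rfloor\,v_j .$$
Adding a record $z$ to $h$ adds it to exactly one hand, namely the one with $d\mid h_z+j$. So it changes $q(h)$ by one of $v_0=0,v_1,\dots,v_d$. Two neighbors are obtained by adding one record each to a common histogram of size $n-1$. Therefore $\|q(x)-q(y)\|\le\sqrt2$.

Choose $o_n\in o+\Lambda$ whose coordinates in the basis $v_1,\dots,v_d$ are each within $1$ of $n/(2d)$. Set
$$F_0(x)=\frac{4Ld}{n}\big(q(x)-o_n\big).$$
By (8), $\|q(x)-o_n\|\ge\sqrt2/\eta_d$. So $F_0$ has $(\eta_d,0)$-relative sensitivity.

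For accuracy, let $h$ be the histogram of $x$. We have $\|h^{(j)}-h/d\|_1\le M$ and $G_j(h/d)=\frac n{2d}+\frac{n}{4Ld}\phi_j(P_x)$. So the $j$-th coordinate of $F_0(x)$ is within $4Ld(M+2)/n$ of $\phi_j(P_x)$. This gives
$$\|F_0(x)-\Phi(P_x)\|\le 6Ld^2(M+2)/n .$$

**A general statistic.** Put $\epsilon=\kappa\eta_d/(2+2\eta_d)$. The distributions on $Z$ form a compact space for the Wasserstein distance, so $\Phi$ is uniformly continuous. Moving every record to its nearest point in a fine enough finite net, with a fixed rule for ties, therefore changes $\Phi$ by at most $\epsilon/3$. It sends neighbors to equal or neighboring datasets.

On the simplex of distributions over the net, $\Phi$ is within $\epsilon/3$ of a polynomial map. Apply the previous step to that map. For large $n$, we obtain $F_0$ with $(\eta_d,0)$-relative sensitivity and $\|F_0(x)-\Phi(P_x)\|\le\epsilon$ for all $x$. For large $n$, we also have $\|\Phi(P_x)-\Phi(P_y)\|\le\epsilon$ whenever $x\sim y$.

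**Exactness.** Set $F(x)=\Phi(P_x)$ if $\|\Phi(P_x)\|\ge\kappa$, and $F(x)=F_0(x)$ otherwise. If both neighbors use $F_0$, the sensitivity bound is inherited. If not, then $\|F(x)-F(y)\|\le2\epsilon$ and both answers have norm at least $\kappa-2\epsilon$. The bound follows because $2\epsilon=\eta_d(\kappa-2\epsilon)$. ∎

### B.2 The upper bound in Theorem 3

Put $\beta=\lambda n/2$ and $c=\kappa/\sinh(\beta\kappa)$. At radius $0<r<\kappa$, the Jacobian of $\Psi$ has radial eigenvalue $c\beta\cosh(\beta r)$ and tangential eigenvalue $c\sinh(\beta r)/r$, which is smaller. At radius $r>\kappa$, its norm is $1=c\sinh(\beta\kappa)/\kappa\le c\beta\cosh(\beta\kappa)$. In both regions,
$$\|D\Psi\|\le\beta\sqrt{\|\Psi\|^2+c^2}.$$
Since $\Psi$ is continuous, it follows that $\operatorname{arsinh}(\|\Psi\|/c)$ is $\beta$-Lipschitz.

Let $x\sim y$ and write $\|F(x)\|=c\sinh a$. The segment from $m(x)$ to $m(y)$ has length at most $2/n$. Integrating along it and using $\cosh(a+t)\le e^t\cosh a$ gives
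$$\|F(x)-F(y)\|\le\int_0^{2/n}c\beta\cosh(a+\beta s)\,ds\le(e^\lambda-1)\,c\cosh a=\eta\sqrt{\|F(x)\|^2+c^2}.$$
This is Definition 1 with $R=\eta c$. ∎

### B.3 Proof of Theorem 4

We first take $b=0$. Put $\tau=\kappa/2$, $K=\tau n/48$ and $\lambda=\eta/4$. Then $K\ge1$ and $\lambda K=\eta\kappa n/384\ge1$.

**Plausible scales.** For $t\in2^{\mathbb Z}$, define
$$m_t(x)=\frac1n\sum_{i:\,\|x_i\|\le t}x_i,\qquad V_t(x)=\max\Big\{\#\{i:\|x_i\|>t\},\ \frac n2\operatorname{dist}\Big(\frac{\|m_t(x)\|}t,\Big[\frac\tau2,\tau\Big]\Big)\Big\}.$$
A replacement moves $m_t$ by at most $2t/n$. So it moves each $V_t$, and also $V=\inf_tV_t$, by at most $1$.

Call $t$ *plausible* if $V_t<3K$. In that case, fewer than $\tau n/16$ records have norm above $t$, and $3\tau t/8<\|m_t\|<9\tau t/8$. If $t<t'$ are both plausible, then
$$\|m_{t'}-m_t\|<\tau t'/16. \tag{9}$$
This gives $9\tau t/8>\|m_t\|>5\tau t'/16$, so $t'=2t$. Hence at most two scales are plausible, and they are consecutive.

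**The query.** If $V(x)\ge K$, set $F(x)=0$. Otherwise, put $p_t=(2K-V_t)_+$ and
$$\bar m=\frac{\sum_tp_tm_t}{\sum_tp_t},\qquad F=\chi\,\bar m,\qquad\text{where }\ \chi=\xi\big(e^{\lambda(K-V)_+}-1\big),\quad \xi=\frac1{e^{\lambda K}-1}.$$
After sorting the records by norm, every $m_t$ is a prefix sum divided by $n$. Each prefix is compatible with at most two plausible scales. So there are at most $2n$ candidates to check, which gives the running time.

**Exactness.** Suppose that (4) holds. If $m=0$, then all records vanish, no scale is plausible, and $F=0$. Otherwise, choose $t\in2^{\mathbb Z}$ with $\|m\|/\tau\le t<2\|m\|/\tau$. Then $t\ge2\max_i\|x_i\|$ and $V_t=0$, so $\chi=1$. Every plausible scale is at least $t/2$ and therefore keeps all records. Hence $F=m$.

**Sensitivity.** Let $x\sim y$, and suppose first that $V(x),V(y)<K$. Every scale with positive weight for $x$ or for $y$ is plausible for both. Let $t'$ be the largest such scale. By (9), $\|\bar m(x)\|\ge5\tau t'/16$.

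If there are two such scales, their weights $p,p'$ each move by at most $1$, and $p+p'>K$ for both datasets. The absolute values of the two partial derivatives of $p/(p+p')$ sum to $1/(p+p')$. So the normalized weight moves by at most $1/K$. With either one or two scales, we obtain
$$\|\bar m(x)-\bar m(y)\|\le\frac{2t'}n+\frac{\tau t'}{16K}=\frac{5t'}{n}\le\frac{32}{\kappa n}\|\bar m(x)\|\le\frac{\eta}{12}\|\bar m(x)\|.$$
The quantity $\chi+\xi$ changes by a factor of at most $e^\lambda$. Put $\eta_0=e^\lambda(1+\eta/12)-1$, so that $\eta_0\le e^{\eta/3}-1\le\eta/\sqrt2$. Using $\|\bar m\|\le B$, we get
$$\|F(x)-F(y)\|\le\eta_0\,(\chi(x)+\xi)\,\|\bar m(x)\|\le\eta_0\big(\|F(x)\|+\xi B\big). \tag{10}$$
If instead $V\ge K$ at one of the neighbors, then its answer is zero, and the other answer has norm at most $(e^\lambda-1)\xi B$. So the final bound in (10) holds for all neighbors.

**General $b$.** Apply the construction to the lifted records $(x_i,b)\in\mathbb R^{d+1}$, and drop the last coordinate of the answer. The lifted records have norm at most $B+b$, and (4) is exactly their strong growth condition. The dropped coordinate lies in $[0,b]$. So (10) gives
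$$\|F(x)-F(y)\|\le\eta_0\big(\|F(x)\|+b+\xi(B+b)\big).$$
Since $\lambda K\ge1$, we have $\xi\le\min(1,2e^{-\lambda K})$. Squaring and using $2\eta_0^2\le\eta^2$ gives Definition 1 with $R=2\eta(b+Be^{-\lambda K})$.

**The converse.** The all-zero dataset satisfies (4), so an exact query vanishes there. Replace $\lceil\kappa n\rceil$ of its records by a common vector of norm $B$. The result also satisfies (4), and its mean has norm at least $\kappa B$. Each replacement multiplies $\|F\|+R/\eta$ by at most $1+\eta$. Hence $\kappa B\le(R/\eta)(1+\eta)^{\lceil\kappa n\rceil}$, which implies the stated bound. ∎
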